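# A Short Proof of Strong Convergence for Guaranteed Descent Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the strong convergence theorem of Liu and Huang for guaranteed descent conjugate gradient methods with the weak Wolfe line search. One identity replaces the separate descent estimate and the estimate of the conjugate gradient parameter. We obtain $\lim_{k\to\infty}g_k=0$ when the objective is bounded below and has a Lipschitz gradient on the initial level set, the auxiliary vectors $v_k$ are bounded, and $1/4<\inf\theta_k\le\sup\theta_k<\infty$. The original proof uses these two bounds on $\theta_k$ tacitly, and we show by counterexamples that neither can simply be omitted.

## 1. Introduction

We are concerned with the problem

$$\min\{f(x):x\in R^n\},\tag{1}$$

where $f$ is continuously differentiable with gradient $g$. Write $g_k=g(x_k)$. A conjugate gradient method starts from $x_0$ and $d_0=-g_0$ and computes

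$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k.\tag{2}$$

The step length $\alpha_k>0$ is required to satisfy the weak Wolfe conditions [1, 2]

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{3}$$

with fixed $0<\delta\le\sigma<1$.

Hager and Zhang [3] found a choice of $\beta_k$ that gives sufficient descent independently of the line search. Zhang and Li [4] safeguarded its denominator. Dai [5] proposed a general formula of the same type, whose convergence was studied by Nakamura et al. [6]; see [7] for a survey. Liu and Huang [8] then considered

$$\beta_k=\frac{g_k^Tv_k}{m_k}-\frac{\theta_k\|v_k\|^2g_k^Td_{k-1}}{m_k^2},\qquad m_k=\max\{\xi_k,\epsilon\|d_{k-1}\|\},\tag{4}$$

where $v_k\in R^n$, $\xi_k\in R$, $\theta_k>1/4$, $\epsilon>0$, and the norm is Euclidean. Their main result [8, Theorem 5] asserts strong convergence, that is, $\lim_{k\to\infty}g_k=0$, when $\{v_k\}$ is bounded and Assumption 1 below holds.

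Their proof follows the pattern of [3, Theorems 1.1 and 2.2] and has three parts. Young's inequality gives sufficient descent. A term-by-term estimate of $|\beta_k|$ bounds $\|d_k\|$ by a multiple of $\|g_k\|$. Both bounds are then inserted into the series of Zoutendijk [9]. Recent analyses of related methods also prove or enforce the descent bound and the norm bound separately [10–12].

Our observation is that the square discarded in Young's inequality already controls the direction. If this square is kept, $-g_k^Td_k$ is exactly a convex combination of $\|g_k\|^2$ and $\|h_k\|^2$ for a suitable vector $h_k$, while $d_k$ is a bounded linear function of $g_k$ and $h_k$. Both bounds can then be read off at once. No estimate of $\beta_k$ is needed, and no convergence theorem is quoted. The square is implicit in the descent proofs of [3, 8]; our contribution is its use to bound $d_k$. The two line search inequalities that finish the proof are the classical ones of Wolfe and Zoutendijk [1, 2, 9], and we write them out.

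One hypothesis needs care. The statement in [8] asks only that $\theta_k>1/4$, but formulas (17) and (19) of that paper treat expressions in $\theta_k$ as constants. The argument there thus uses

$$\frac14<\inf_k\theta_k\le\sup_k\theta_k<\infty,\tag{5}$$

which holds for its four specific methods, all with $\theta_k=2$. With (5) omitted, the statement is false. We prove a weighted estimate valid for arbitrary $\theta_k>1/4$, which gives strong convergence under (5).

Section 2 contains the algorithm and the whole convergence proof. Section 3, which that proof does not use, gives the counterexamples. Section 4 concludes.

## 2. Algorithm and Convergence

We work under the assumption of [8], with Lipschitz continuity required only on the level set.

**Assumption 1.** On $\mathscr L=\{x:f(x)\le f(x_0)\}$, the function $f$ has a finite infimum $f_*$, and there is $L>0$ with $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathscr L$.

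**Algorithm 2.**

*Step 0.* Take $x_0\in R^n$ and $\epsilon>0$, and put $d_0=-g_0$, $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise take any $\alpha_k>0$ satisfying (3).

*Step 2.* Obtain $x_{k+1}$ and $d_{k+1}$ from (2) and (4), increase $k$ by one, and return to Step 1.

The stopping tolerance is set to zero so that the full sequence can be studied. Define

$$a_k=\frac{d_{k-1}}{m_k},\qquad h_k=g_k-2\theta_k(g_k^Ta_k)v_k,\qquad \lambda_k=\frac1{4\theta_k},$$

with the convention $a_0=v_0=0$ and $\theta_0=1/2$. Then $\|a_k\|\le1/\epsilon$ and $0<\lambda_k<1$. Formulas (2) and (4) give

$$d_k=-g_k+\tfrac12\big(v_k^T(g_k+h_k)\big)a_k.\tag{6}$$

**Lemma 3.** *The directions of Algorithm 2 satisfy*

$$-g_k^Td_k=(1-\lambda_k)\|g_k\|^2+\lambda_k\|h_k\|^2.\tag{7}$$

*Proof.* Since $g_k-h_k=2\theta_k(g_k^Ta_k)v_k$, formula (6) gives

$$\|g_k\|^2-\|h_k\|^2=(g_k-h_k)^T(g_k+h_k)=4\theta_k\,g_k^T(d_k+g_k).$$

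Divide by $4\theta_k$ and rearrange. □

Dropping the last term of (7) gives the descent condition $g_k^Td_k\le-(1-1/(4\theta_k))\|g_k\|^2$ of [8]. By induction, as long as the gradients are nonzero, we have $d_k\neq0$ and $m_{k+1}>0$, and (3) keeps the iterates in $\mathscr L$.

**Theorem 4.** *Let Assumption 1 hold, and run Algorithm 2 with $\theta_k>1/4$ and $\|v_k\|\le M$. Put $\mu_k=\min\{\lambda_k,1-\lambda_k\}$ and $C=1+M/\epsilon$. Then either $g_k=0$ for some $k$, or*

$$\sum_{k\ge0}\mu_k^2\|g_k\|^2\le\frac{LC^2\,(f(x_0)-f_*)}{\delta(1-\sigma)}.\tag{8}$$

*In the second case, if (5) holds, then $\lim_{k\to\infty}g_k=0$.*

*Proof.* Suppose that no $g_k$ vanishes, and let $N_k=\max\{\|g_k\|,\|h_k\|\}>0$. By (7) and (6), respectively,

$$-g_k^Td_k\ge\mu_kN_k^2,\qquad\|d_k\|\le CN_k.\tag{9}$$

The second Wolfe condition and the Lipschitz bound give

$$(1-\sigma)\mu_kN_k^2\le(g_{k+1}-g_k)^Td_k\le L\alpha_k\|d_k\|^2\le LC^2\alpha_kN_k^2,$$

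so $\alpha_k\ge(1-\sigma)\mu_k/(LC^2)$. The first Wolfe condition then gives

$$f(x_k)-f(x_{k+1})\ge\delta\alpha_k\mu_kN_k^2\ge\frac{\delta(1-\sigma)}{LC^2}\,\mu_k^2\|g_k\|^2.$$

Summing over $k$ proves (8). Condition (5) says exactly that $\inf_k\mu_k>0$, and then (8) forces $g_k\to0$. □

This completes the proof of the theorem of Liu and Huang. We add two remarks on what the same argument yields.

**Remark 5.** By (9), the cosine of the angle between $d_k$ and $-g_k$ is at least $\mu_k/(1+M/\epsilon)$. The estimates (14) and (19) of [8] give the lower bound

$$\frac{1-\lambda_k}{1+M/\epsilon+\theta_kM^2/\epsilon^2}.$$

For fixed $\theta_k$ and large $M/\epsilon$, the order therefore improves from $(\epsilon/M)^2$ to $\epsilon/M$. This order is best possible for formula (4). Indeed, if $\xi_k=0$, $g_k^Td_{k-1}=0$, and $v_k=Mg_k/\|g_k\|$, the cosine equals $(1+M^2/\epsilon^2)^{-1/2}$.

**Remark 6.** Unbounded $\theta_k$ are allowed if $v_k$ is correspondingly small. Suppose that $1-\lambda_k\ge c>0$ and $\theta_k\|v_k\|^2\le B^2$ with $B>0$, so that $\|v_k\|/2\le B\sqrt{\lambda_k}$. Take $N_k=\max\{\|g_k\|,\sqrt{\lambda_k}\,\|h_k\|\}$. Then (7) and (6) give (9) with $c$ in place of $\mu_k$ and with $C=1+2B/\epsilon$. Under Assumption 1, the rest of the proof is unchanged and gives termination or $g_k\to0$.

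## 3. Counterexamples

We now show that neither bound in (5) can be deleted from the last assertion of Theorem 4. We prescribe the iteration first and fit a function to it afterwards, a familiar device in nonconvergence examples [13, 14].

**Proposition 7.** *Fix $0<\delta\le\sigma<1$. In each of the following cases there are a smooth bounded function on $R^2$ with bounded Hessian and a run of Algorithm 2 on it such that $\|v_k\|\le4$ and $\|g_k\|=1$ for all $k$:*

(a) *$1/4<\theta_k\le1/3$ for $k\ge1$, and $\theta_k\to1/4$;*

(b) *$\theta_k\ge20$ for $k\ge1$, and $\theta_k\to\infty$.*

*Proof.* Take $\epsilon=1$ and $\xi_k=0$, so that $a_k=d_{k-1}/\|d_{k-1}\|$ for $k\ge1$. Let $g_0$ be a unit vector and $d_0=-g_0$. For $k\ge1$, choose a unit vector $g_k$ and the parameters recursively as follows.

In case (a), let

$$g_k^Ta_k=\tfrac12,\qquad\theta_k=\frac1{4(1-4^{-k})},\qquad v_k=\frac{g_k}{\theta_k}.$$

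Then $d_k=-g_k+a_k/(2\theta_k)$ and $-g_k^Td_k=4^{-k}$. The component of $d_k$ orthogonal to $a_k$ has length $\sqrt3/2$, so $\|d_k\|>1/2$.

In case (b), let

$$g_k^Ta_k=4^{-k},\qquad\theta_k=4^k+16^k,\qquad v_k=g_k.$$

Then $d_k=-g_k-4^ka_k$, so $-g_k^Td_k=2$ and $\|d_k\|\ge|a_k^Td_k|>4^k$.

In both cases, for every $k\ge0$,

$$0<\frac{-g_k^Td_k}{\|d_k\|}\le2\cdot4^{-k},\qquad g_{k+1}^Td_k>0.\tag{10}$$

Starting from $x_0=0$ and $f_0=0$, define

$$\alpha_k=\frac{2^k}{\|d_k\|},\qquad x_{k+1}=x_k+\alpha_kd_k,\qquad f_{k+1}=f_k+\delta\alpha_kg_k^Td_k.$$

By (10), we have $-4\delta\le f_k\le0$. For $i<j$,

$$\|x_j-x_i\|\ge2^{j-1}-\sum_{l=i}^{j-2}2^l=2^i\ge1.$$

Let $\varphi$ be a smooth function that equals $1$ near the origin and is supported in the ball of radius $1/3$ about the origin. Set

$$f(x)=\sum_{k\ge0}\varphi(x-x_k)\big(f_k+g_k^T(x-x_k)\big).$$

The supports of the terms are at distance at least $1/3$ from one another, and the coefficients $f_k$ and $g_k$ are bounded. Hence $f$ is smooth and bounded and has a bounded Hessian, so Assumption 1 holds.

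Moreover, $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$. The first condition in (3) holds with equality. The second holds because $g_{k+1}^Td_k>0>\sigma g_k^Td_k$. The sequence is therefore a run of Algorithm 2 with $\|g_k\|=1$ for all $k$. □

These functions are nonconvex and have unbounded level sets, both of which are allowed by Assumption 1 and by the hypotheses of [8].

## 4. Conclusions

The identity (7) supplies both the descent bound and the direction bound for the methods (4). Under Assumption 1, with bounded $v_k$ and with $\theta_k$ satisfying (5), strong convergence then follows from one application of each Wolfe condition. For arbitrary $\theta_k>1/4$, the weighted estimate (8) remains valid, although the gradients need not tend to zero.
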